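\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\spc}[1]{\mathcal{#1}}

\title{Simulating non-causal quantum networks\\ by rewinding local clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-dimensional quantum networks that connect $k$ laboratories. Each laboratory performs $r$ operations in sequence, and no causal order is assumed between laboratories. We show that every such network can be simulated with error $\epsilon$ by a causal network in $O\big((2r+1)^k\log(1/\epsilon)\big)$ rounds, provided that the laboratories can run unitary dilations of their operations forwards and backwards under quantum control. The simulation uses no postselection, and the number of rounds does not depend on the dimensions. In communication complexity, where local computation is free, this kind of access costs nothing. Hence indefinite causal order gives at most a quadratic advantage in bounded-error two-party quantum communication complexity, and at most a polynomial advantage for any fixed number of parties. The proof shows that every non-causal network obeys local equations of motion in $k$ time variables, whose solutions form the ground space of a Hamiltonian with gap at least $\frac12(2r+1)^{-2k}$.
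\end{abstract}

\section{Introduction}

Quantum theory allows one to describe networks of devices that operate in no definite causal order \cite{ocb,switch}. Such networks are useful for communication. A superposition of the order of two parties reduces the number of qubits they need to exchange \cite{feix}, and the saving over one-way protocols can be exponential \cite{guerin}. In these examples, however, a few rounds of ordinary interaction do as well. Does any non-causal network outperform \emph{all} interactive protocols by an exponential margin?

Chiribella and Ebler \cite{ce} developed a method for assessing the power of non-causal networks. They expressed the best score in a given test as a max relative entropy with respect to the no-signalling channels. Their opening figure shows the setting that our question requires: Alice and Bob each apply a \emph{sequence} of devices, ordered within the laboratory, while nothing is assumed about the order between laboratories. Hoffreumon and Oreshkov \cite{mpm} later characterized these networks under the name of multi-round process matrices. These works give the optimum for a fixed test and the linear constraints on a network, but they do not bound the amount of causal interaction needed to match it.

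Simulations with polynomial overhead are known for special networks. These include the quantum switch acting on unitary gates \cite{colnaghi}, classical control of the order, and quantum control of the order acting on unitary gates \cite{amp,mothe}. None of these networks violates a causal inequality \cite{wechs}, so already the two-qubit-laboratory example of Ref.~\cite{ocb} lies outside these classes. General networks can be simulated by postselected teleportation \cite{agb,silva}, which succeeds with a probability exponentially small in the number of qubits. To our knowledge, no general bound better than exponential was known for the communication advantage of multi-round networks.

Here we prove a polynomial bound for every fixed number of laboratories. Suppose that laboratory $i$ performs $r_i$ steps, and set
\begin{equation}\label{L}
L:=\prod_{i=1}^k(2r_i+1).
\end{equation}
We show that every finite-dimensional non-causal network is reproduced within error $\epsilon$ by a causal network with at most $40L\lceil\log_2(4/\epsilon)\rceil$ rounds. The simulator does not know the local gates and never touches the local memories. It needs \emph{reversible access}: it can ask a laboratory, coherently, to perform its next unitary gate or to undo its last one. We count rounds and messages, and place no bound on the simulator's own computation.

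The parties of a communication protocol can always offer reversible access. Consequently, a two-party non-causal protocol with $q$ qubits can be replaced, at constant error, by an ordinary protocol with $O(q^2)$ qubits. This holds for functions, relations and sampling problems, with or without prior entanglement. For bipartite process matrices with one step per party, the overhead is only a constant factor. These are upper bounds, and we do not claim that the exponents are optimal.

The proof gives each laboratory its own time coordinate. We assign a state to every combination of clock readings, and show that the states at the corners of each unit cell are related by a fixed unitary. Solving these relations step by step would branch into exponentially many orders of the events. Instead we treat them as a single linear system, which a conservation law shows to be well conditioned. Its solutions are history states, as in the work of Page and Wootters \cite{pw} and of Feynman and Kitaev \cite{kitaev}. History states with several clocks have been constructed for causal circuits \cite{bt} and for quantum control of the order \cite{castro,baumann}. Ours exist for all networks. We turn them into a protocol with standard tools: products of reflections \cite{szegedy}, approximate reflection by phase estimation \cite{mnrs}, and a weighting of input and output borrowed from state conversion algorithms \cite{lmrss,bjy}.

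Section \ref{sec:framework} sets up the framework. Section \ref{sec:motion} derives the equations of motion and their stability, and Section \ref{sec:sim} states the simulation theorem. Section \ref{sec:app} applies it to communication, to query algorithms, and to tests of causal structure. Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{The framework of multi-round networks}\label{sec:framework}

All systems are finite-dimensional and have a fixed orthonormal basis containing a vector $\ket0$. We use one letter for a system and its Hilbert space, and we omit identity operators and reorderings of tensor factors.

\subsection{Local devices and non-causal networks}

There are $k$ laboratories. Laboratory $i$ performs $r_i\ge1$ steps. At step $s$ it receives a system, applies a channel to that system and to a private memory, and emits a system. We call the pair $(i,s)$ an \emph{event}. If the memory is prepared at the beginning and discarded at the end, the Choi operator $D_i$ of the whole sequence is a \emph{quantum comb} \cite{combs,gw}. Connections between Choi operators are described by the link product $*$ \cite{combs}.

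\begin{defi}[\cite{ce,mpm}]\label{def:network}
A \emph{non-causal network} is a positive operator $C$, acting on a global input $P$, a global output $F$, and all the systems received and emitted by the laboratories, such that
\begin{equation}\label{norm}
\Tr_F\big[C*(D_1\otimes\cdots\otimes D_k)\big]=I_P
\end{equation}
for all quantum combs $D_1,\dots,D_k$.
\end{defi}

Nothing is required beyond positivity and normalization. Causal networks are a special case, and for $r_1=\dots=r_k=1$ one obtains all process matrices \cite{ocb}.

\subsection{Reduction to unitary gates}\label{sec:reduction}

Three simplifications entail no loss of generality.

First, we take all systems received or emitted by laboratory $i$ to be copies of one system $X_i$, whose dimension is the largest occurring in that laboratory. To arrange this, place on each wire an isometric encoder into $X_i$, followed by a decoding channel that inverts it. Assign the encoder to the sender and the decoder to the receiver. Eq.~\eqref{norm} is preserved, because a comb composed with such channels is a comb. We write $X_{i,s}$ for the copy used at event $(i,s)$, and $X:=\bigotimes_{i,s}X_{i,s}$.

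Second, we take the device at event $(i,s)$ to be a unitary gate $U_{i,s}$ on $X_{i,s}\otimes M_i$. The memory $M_i$ includes the environments of the original channels and the records of any measurements. We write $M:=\bigotimes_iM_i$.

Third, we take $C$ to have rank one. Eq.~\eqref{norm} involves only $\Tr_FC$, so we may purify $C$ and include the purifying system in $F$. Then $C$ is the Choi operator of a map with a single Kraus operator
\[
w:P\otimes X\to F\otimes X .
\]
This step applies to every network. It does not assume that the network has a unitary extension.

Set $U:=\bigotimes_i(U_{i,r_i}\cdots U_{i,1})$. For rank-one operators the link product contracts the shared indices. Connecting the gates to the network therefore gives the map $\rho\mapsto V\rho V^\dag$, where
\begin{equation}\label{V}
V:=\sum_{x,y}\bra xw\ket y\otimes\bra yU\ket x\ :\ P\otimes M\to F\otimes M .
\end{equation}
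Here $x$ and $y$ run over the basis of $X$. They label what the laboratories receive and what they emit, respectively.

\begin{prop}\label{prop:iso}
The operator $V$ is an isometry for all memories and all unitary gates.
\end{prop}
\begin{proof}
If each memory starts in a pure state and is discarded at the end, the laboratories implement combs. By Eq.~\eqref{norm}, $V^\dag V$ has expectation value $1$ on every product unit vector of $P\otimes M_1\otimes\cdots\otimes M_k$. The projectors on these vectors span all operators, so $V^\dag V=I$.
\end{proof}

\subsection{Causal networks with reversible access}

Give laboratory $i$ a counter with values $0,\dots,r_i$, initially set to $0$. A \emph{tick} performs the next gate and advances the counter:
\[
\Theta_i:=\sum_{c=0}^{r_i}\ket{c+1\bmod(r_i+1)}\bra c\otimes U_{i,c+1},\qquad U_{i,r_i+1}:=I .
\]
In this formula all the gates act on $M_i$ and on a single message register $X_i$.

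\begin{defi}\label{def:access}
A \emph{causal network with reversible access} is an ordinary quantum circuit, with input $P$ and output $F$, that interacts with the laboratories in rounds. In each round it sends every laboratory $i$ a control qubit and a message register $X_i$. The laboratory applies controlled-$\Theta_i$ in odd rounds and controlled-$\Theta_i^\dag$ in even rounds, and returns the qubit and the message. The circuit never acts on the memories or on the counters. The counters are discarded at the end.
\end{defi}

Within a round the laboratories can be visited in the order $1,\dots,k$, so the whole interaction has a fixed causal order.

\section{The equations of motion of a non-causal network}\label{sec:motion}

\subsection{Stopping the local clocks}

A \emph{clock reading} is a vector $t=(t_1,\dots,t_k)$ with $0\le t_i\le r_i$. We write $0$ for the initial reading and $\mathbf r=(r_1,\dots,r_k)$ for the final one. Split $X=X_{\le t}\otimes X_{>t}$ according to whether $s\le t_i$ or $s>t_i$, and set $U_{\le t}:=\bigotimes_i(U_{i,t_i}\cdots U_{i,1})$.

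Suppose that laboratory $i$ works normally up to step $t_i$, and afterwards stores whatever it receives and emits $\ket0$. The result is the operator
\begin{equation}\label{Vt}
V_t:=\ket0_{X_{\le t}}\otimes\sum_{x,y}w(x,y)\otimes\bra yU_{\le t}\ket x,
\qquad
w(x,y):=\bra x_{X_{\le t}}\,w\,\ket y_{X_{\le t}}\ket0_{X_{>t}} ,
\end{equation}
where $x,y$ now run over the basis of $X_{\le t}$. The operator $w(x,y)$ maps $P$ to $F\otimes X_{>t}$. The factor $\ket0_{X_{\le t}}$ ensures that all the $V_t$ map $P\otimes M$ into the same space,
\[
\spc K:=F\otimes X\otimes M .
\]
Storing a system and emitting $\ket0$ is a swap with a fresh memory cell. Hence every $V_t$ is an isometry, by Proposition \ref{prop:iso}. At the two extremes,
\begin{equation}\label{ends}
V_0=(w\ket0_X)\otimes I_M,\qquad V_{\mathbf r}=\ket0_X\otimes V .
\end{equation}
Thus $V_0$ is independent of the gates, while $V_{\mathbf r}$ is the operation we want to simulate.

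\subsection{The cell equation}

Let $J(t):=\{i:t_i\ge1\}$. For $S\subseteq J(t)$, let $t-S$ be the reading obtained by moving the clocks in $S$ back by one step. These readings are the corners of a unit cell. The total number of pairs $(t,S)$ is the number $L$ of Eq.~\eqref{L}. Define the unitary
\[
G_{t,S}:=\bigotimes_{i\in S}U_{i,t_i}
\]
on $\spc K$, where $U_{i,t_i}$ acts on $X_{i,t_i}\otimes M_i$.

\begin{prop}[Cell equation]\label{prop:cell}
For every $t\ne0$ there is a unitary $T_t$, depending only on the network and acting trivially on $M$, such that
\begin{equation}\label{cell}
\bigoplus_{\substack{S\subseteq J(t)\\|S|\ \mathrm{even}}}G_{t,S}V_{t-S}\,\xi
\;=\;T_t\bigoplus_{\substack{S\subseteq J(t)\\|S|\ \mathrm{odd}}}G_{t,S}V_{t-S}\,\xi
\end{equation}
for all memories, all unitary gates, and all $\xi\in P\otimes M$.
\end{prop}

We prove this in Appendix \ref{app:cell}. The argument combines the uniqueness of purification with a version of the known linear constraints on process matrices \cite{witness,mpm}.

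For one laboratory, Eq.~\eqref{cell} reads $V_t=T_tU_{1,t}V_{t-1}$, which is the realization of a comb as a circuit \cite{combs,gw}. For two laboratories, with gates $A_a$ and $B_b$, it reads
\begin{equation}\label{two}
\begin{pmatrix}V_{a,b}\\(A_a\otimes B_b)\,V_{a-1,b-1}\end{pmatrix}
=T_{a,b}\begin{pmatrix}A_a\,V_{a-1,b}\\B_b\,V_{a,b-1}\end{pmatrix},\qquad a,b\ge1 .
\end{equation}
On the right, a history in which Alice acts last interferes with one in which Bob acts last. One outcome is the state at the later corner of the cell. The other is the state at the \emph{earlier} corner, up to gates that can be undone. A failed attempt to advance the clocks therefore sets them back without destroying the state.

\subsection{Stability and history states}

Consider an arbitrary family $\Psi=(\Psi_t)$ of vectors in $\spc K$. Its \emph{residuals} are $E_0\Psi:=\Psi_0$ and
\begin{equation}\label{res}
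E_t\Psi:=\bigoplus_{|S|\ \mathrm{even}}G_{t,S}\Psi_{t-S}-T_t\bigoplus_{|S|\ \mathrm{odd}}G_{t,S}\Psi_{t-S},\qquad t\ne0,
\end{equation}
with $S\subseteq J(t)$. If one used only the first row of Eq.~\eqref{two}, the obvious error bound would grow by a factor $\sqrt2$ at each step. The full equation prevents this growth.

\begin{prop}[Stability]\label{prop:stable}
For every family $\Psi$ and every clock reading $u$,
\begin{equation}\label{stable}
\|\Psi_u\|^2\le2L\sum_t\|E_t\Psi\|^2 .
\end{equation}
\end{prop}

The reason is a conservation law. Since $T_t$ is unitary, the residual controls the alternating sum of the squared norms over the corners of a cell, and these sums telescope over the grid. It follows that every network has a gapped history state.

\begin{theo}\label{theo:gap}
For a finite-dimensional non-causal network with unitary local gates, consider the Hamiltonian
\[
H:=\ket0\bra0\otimes(I-V_0V_0^\dag)+\sum_{t\ne0}E_t^\dag E_t ,
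\]
acting on the vectors $\Psi=\sum_t\ket t\otimes\Psi_t$. Its kernel consists exactly of the history states $\sum_t\ket t\otimes V_t\xi$, with $\xi\in P\otimes M$. All its other eigenvalues are at least $1/(2L^2)$.
\end{theo}

Proposition \ref{prop:stable} and Theorem \ref{theo:gap} are proved in Appendix \ref{app:gap}. Each term of $H$ involves one unit cell and at most one gate from each laboratory. We do not impose the further postulates of Ref.~\cite{baumann}, which restrict history states to unitary processes.

\section{Simulating non-causal networks}\label{sec:sim}

\subsection{The simulation theorem}

We measure the distance between two channels by half the diamond norm of their difference. Throughout, $0<\epsilon<1$ and
\[
\ell:=\lceil\log_2(4/\epsilon)\rceil .
\]

\begin{theo}\label{theo:main}
Let $C$ be a finite-dimensional non-causal network with $r_i$ steps in laboratory $i$. There is a causal network with reversible access, depending only on $C$ and $\epsilon$, that uses at most
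\[
40\,\ell\,\prod_{i=1}^k(2r_i+1)
\]
rounds and has the following property. For all memories and all unitary gates, the channel it implements from $P\otimes M$ to $F\otimes M$ is within distance $\epsilon$ of the channel implemented by $C$.
\end{theo}

Appendix \ref{app:main} contains the proof. There we write the space of history states as the intersection of two subspaces. The simulator can reflect about the first on its own, and about the second in two rounds. By Proposition \ref{prop:stable}, the nonzero angles between the subspaces are $\Omega(1/L)$, so $O(L\ell)$ rounds give an approximate reflection about the intersection. Two such reflections, with a sign change in between, carry the input to the output.

The simulation reproduces the joint state of the output and of all the memories, including any entanglement with a reference. Although the laboratories are rewound many times, their final records are those of a single forward run of the non-causal network, up to error $\epsilon$.

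Reversible access is stronger than black-box access to the local channels. With the latter, exact simulation meets obstacles even for the quantum switch \cite{bavaresco,cheng}. Theorem \ref{theo:main} makes no claim about that model.

\subsection{The case of a partially definite order}

The bound improves when some of the order between laboratories is known. Let $\prec$ be a partial order on the events that contains the order within each laboratory. We say that $C$ \emph{respects} $\prec$ if Eq.~\eqref{norm} still holds when the devices are joined by arbitrary side channels from $e$ to $f$, for events $e\prec f$.

A set of events is a \emph{past set} if it contains the predecessors of each of its elements. A \emph{slice} is a past set together with a subset of its maximal elements. One can picture a spacelike surface that passes through the chosen maximal events. Let $L(\prec)$ be the number of slices.

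\begin{theo}\label{theo:poset}
If the network respects $\prec$, then Theorem \ref{theo:main} holds with at most $40\,\ell\,L(\prec)$ rounds.
\end{theo}

See Appendix \ref{app:poset} for the proof. As an example, let every laboratory have $r$ steps, and suppose that $(i,s)\prec(j,s')$ whenever $s'\ge s+\Delta$, for an integer $\Delta\ge1$. Then the clock readings in a past set differ by at most $\Delta$. Choosing the smallest reading, a laboratory that attains it, and the remaining readings gives
\[
L(\prec)\le 2^k\,k\,(\Delta+1)^{k-1}(r+1).
\]
For fixed $k$ and $\Delta$, the cost of the simulation is therefore linear in the duration of the experiment.

\section{Applications}\label{sec:app}

\subsection{Communication complexity}

Let party $i$ hold a private input and choose the devices in laboratory $i$ as a function of it. The network is independent of the inputs, $P$ is trivial, and $F$ goes to party 1. The parties may share prior entanglement, and they obtain their outputs by local measurements. All messages consist of qubits. Let $q_i\ge1$ be the total number of qubits that enter or leave laboratory $i$. The cost of the protocol is $q:=\sum_iq_i$. Steps that exchange no qubits can be merged with their neighbours, so we assume $r_i\le q_i$. As usual, local computation is free.

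\begin{cor}\label{cor:cc}
Every such non-causal protocol can be simulated by an ordinary interactive quantum protocol with the same prior entanglement, so that on every input the joint distribution of the outputs changes by at most $\epsilon$ in total variation. The number of qubits communicated can be made at most any one of the following:
\begin{enumerate}
\item[(a)] $160\,\ell\,q\prod_i(2r_i+1)$;
\item[(b)] $160\,\ell\,(k-1)(1+2q/k)^k$;
\item[(c)] $160\,\ell\,(2r_1+1)(2q_2+1)\le160\,\ell\,(q+1)^2$, if $k=2$.
\end{enumerate}
\end{cor}

\begin{proof}
Each party knows its own devices, so it can dilate them to unitary gates and perform controlled ticks in both directions. Party 1 runs the simulator of Theorem \ref{theo:main}, which does not depend on the inputs. If $X_i$ has $m_i\ge1$ qubits, one round costs $\sum_{i\ge2}2(m_i+1)\le4\sum_{i\ge2}m_i$ qubits. Since $m_i\le q_i$, this gives (a).

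A step that receives $a$ qubits and emits $b$ qubits can be split into $a$ steps that each receive one qubit, followed by $b$ steps that each emit one. Every comb for the finer steps is a comb for the original steps, so $C$ is also a network for the finer steps. The original devices fit the finer steps if the messages are buffered in the memory. After this splitting, laboratory $i$ has $q_i$ steps and $m_i=1$.

Splitting in all laboratories gives (b), since $\prod_i(2q_i+1)\le(1+2q/k)^k$. Splitting in laboratory 2 alone gives the first expression in (c). The inequality in (c) follows from $r_1\le q_1$ and $(2q_1+1)(2q_2+1)\le(q+1)^2$.
\end{proof}

Let $Q(f)$ and $Q_{\rm nc}(f)$ be the bounded-error communication complexities of a partial or total function $f$ in the causal and non-causal models, with the same convention on prior entanglement. A constant $\epsilon$ followed by a majority vote gives, for two parties,
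\begin{equation}\label{QQ}
\tfrac12\,Q_{\rm nc}(f)\le Q(f)\le O\big(Q_{\rm nc}(f)^2\big).
\end{equation}
The factor $\frac12$ arises because $Q_{\rm nc}$ counts a transmitted qubit both when it leaves one laboratory and when it enters the other. For any fixed number $k$ of parties one has $Q(f)=O(Q_{\rm nc}(f)^k)$.

By part (c), the advantage of a two-party network at constant error is also at most a factor $O(\min\{r_1,r_2\})$. For the bipartite process matrices of Ref.~\cite{ocb} this factor is constant, and the simulation has a constant number of rounds. So an exponential saving over one-way protocols, like that of Ref.~\cite{guerin}, disappears under interaction for every bipartite process matrix.

Eq.~\eqref{QQ} transfers every lower bound on $Q$ to the non-causal model, with the loss of a square root. This goes beyond what rank arguments can give. For example, the total function $\mathrm{SINK}\circ\mathrm{XOR}$ on $n$ bits has approximate rank polynomial in $n$ \cite{cms}, so the rank bound is only logarithmic. Its quantum communication complexity is $n^{\Omega(1)}$ \cite{abt,sdw}, and by Eq.~\eqref{QQ} so is its non-causal complexity.

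\subsection{Query complexity of partial functions}

A non-causal query algorithm is a process matrix whose $m$ slots are all filled with the oracle $O_z:\ket{j,b}\mapsto\ket{j,b\oplus z_j}$. The polynomial method applies to such algorithms \cite{amp}, which limits their advantage for total functions. For partial functions, polynomial degree can be much smaller than quantum query complexity \cite{ab}. Our bound does not distinguish between the two cases.

\begin{cor}
Suppose that a partial Boolean function is computed with bounded error by a process matrix with $m$ queries. Suppose also that the process matrix respects a partial order in which at most $k$ queries are pairwise incomparable. Then an ordinary quantum algorithm computes the function with bounded error in $O\big(k(1+2m/k)^k\big)$ queries. With no assumption on the order, $O(m\,3^m)$ queries suffice.
\end{cor}

\begin{proof}
By Dilworth's theorem \cite{dilworth}, the queries can be partitioned into at most $k$ chains. Regard each chain as a laboratory. We have $O_z^\dag=O_z$, and controlled-$O_z$ costs one query, because $O_z$ acts trivially when its target qubit is in the state $\ket+$. Each round of Theorem \ref{theo:main} thus costs at most $k$ queries. The last statement is the case $k=m$.
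\end{proof}

In particular, a superpolynomial query advantage requires an unbounded number of mutually unordered queries.

\subsection{Tests of causal structure}

Chiribella and Ebler proposed testing non-causal networks against the hypothesis of a definite causal order \cite{ce}. Consider a test made of local devices, a shared initial state, and a final joint measurement, with scores in $[0,1]$. By Theorem \ref{theo:main}, the score of any non-causal network is matched within $\epsilon$ by a causal network with $40\ell L$ rounds of reversible access. One simulator works for all such tests at once. This property characterizes non-causal networks.

\begin{cor}
A positive operator $C$ is a non-causal network if and only if its action on unitary local gates can be approximated to every accuracy by causal networks with reversible access.
\end{cor}

\begin{proof}
One direction is Theorem \ref{theo:main}. For the other, every comb is realized by unitary gates with a pure initial memory, and a limit of channels is a channel. This gives Eq.~\eqref{norm}.
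\end{proof}

There is no conflict with causal inequalities, or with the restrictions on processes in a fixed spacetime found in Ref.~\cite{sv}. Those results assume closed laboratories, and the simulator reopens them.

\section{Conclusions}\label{sec:concl}

A definite order inside each laboratory strongly limits what an indefinite order between laboratories can achieve. Given reversible access to the local gates, every finite-dimensional non-causal network has a causal simulation whose length is governed by the number of slices through its events. For a fixed number of laboratories this number is polynomial, even though the number of orderings of the events is exponential. As a result, causal and non-causal bounded-error communication complexities are polynomially equivalent for any fixed number of parties.

We have proved only upper bounds on the cost of simulation. We do not know whether the exponent $k$ is optimal, or whether two parties can gain more than a constant factor. The unitaries $T_t$ are obtained from the uniqueness of purification and may be hard to implement, so our results do not exclude advantages in computation time, such as those of Ref.~\cite{shmueli}. It would be useful to know for which networks these unitaries have small circuits.

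\begin{thebibliography}{99}\small

\bibitem{ocb} O.~Oreshkov, F.~Costa, and \v C.~Brukner. Quantum correlations with no causal order. \emph{Nat. Commun.} 3, 1092 (2012).

\bibitem{switch} G.~Chiribella, G.~M.~D'Ariano, P.~Perinotti, and B.~Valiron. Quantum computations without definite causal structure. \emph{Phys. Rev. A} 88, 022318 (2013).

\bibitem{feix} A.~Feix, M.~Ara\'ujo, and \v C.~Brukner. Quantum superposition of the order of parties as a communication resource. \emph{Phys. Rev. A} 92, 052326 (2015).

\bibitem{guerin} P.~A.~Gu\'erin, A.~Feix, M.~Ara\'ujo, and \v C.~Brukner. Exponential communication complexity advantage from quantum superposition of the direction of communication. \emph{Phys. Rev. Lett.} 117, 100502 (2016).

\bibitem{ce} G.~Chiribella and D.~Ebler. Optimal quantum networks and one-shot entropies. \emph{New J. Phys.} 18, 093053 (2016).

\bibitem{mpm} T.~Hoffreumon and O.~Oreshkov. The multi-round process matrix. \emph{Quantum} 5, 384 (2021).

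\bibitem{colnaghi} T.~Colnaghi, G.~M.~D'Ariano, S.~Facchini, and P.~Perinotti. Quantum computation with programmable connections between gates. \emph{Phys. Lett. A} 376, 2940 (2012).

\bibitem{amp} A.~A.~Abbott, M.~Mhalla, and P.~Pocreau. Quantum query complexity of Boolean functions under indefinite causal order. \emph{Phys. Rev. Research} 6, L032020 (2024).

\bibitem{mothe} R.~Mothe and J.~Bavaresco. Efficient quantum-circuit simulation of classical control of computational order. arXiv:2611.17454 (2026).

\bibitem{wechs} J.~Wechs, H.~Dourdent, A.~A.~Abbott, and C.~Branciard. Quantum circuits with classical versus quantum control of causal order. \emph{PRX Quantum} 2, 030335 (2021).

\bibitem{agb} M.~Ara\'ujo, P.~A.~Gu\'erin, and \"A.~Baumeler. Quantum computation with indefinite causal structures. \emph{Phys. Rev. A} 96, 052315 (2017).

\bibitem{silva} R.~Silva et al. Connecting processes with indefinite causal order and multi-time quantum states. \emph{New J. Phys.} 19, 103022 (2017).

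\bibitem{pw} D.~N.~Page and W.~K.~Wootters. Evolution without evolution: dynamics described by stationary observables. \emph{Phys. Rev. D} 27, 2885 (1983).

\bibitem{kitaev} A.~Yu.~Kitaev, A.~H.~Shen, and M.~N.~Vyalyi. \emph{Classical and Quantum Computation}. American Mathematical Society (2002).

\bibitem{bt} N.~P.~Breuckmann and B.~M.~Terhal. Space-time circuit-to-Hamiltonian construction and its applications. \emph{J. Phys. A} 47, 195304 (2014).

\bibitem{castro} E.~Castro-Ruiz, F.~Giacomini, A.~Belenchia, and \v C.~Brukner. Quantum clocks and the temporal localisability of events in the presence of gravitating quantum systems. \emph{Nat. Commun.} 11, 2672 (2020).

\bibitem{baumann} V.~Baumann, M.~Krumm, P.~A.~Gu\'erin, and \v C.~Brukner. Noncausal Page-Wootters circuits. \emph{Phys. Rev. Research} 4, 013180 (2022).

\bibitem{szegedy} M.~Szegedy. Quantum speed-up of Markov chain based algorithms. \emph{Proc. FOCS} (2004).

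\bibitem{mnrs} F.~Magniez, A.~Nayak, J.~Roland, and M.~Santha. Search via quantum walk. \emph{SIAM J. Comput.} 40, 142 (2011).

\bibitem{lmrss} T.~Lee, R.~Mittal, B.~W.~Reichardt, R.~\v Spalek, and M.~Szegedy. Quantum query complexity of state conversion. \emph{Proc. FOCS} (2011).

\bibitem{bjy} A.~Belovs, S.~Jeffery, and D.~Yolcu. Taming quantum time complexity. \emph{Quantum} 8, 1444 (2024).

\bibitem{combs} G.~Chiribella, G.~M.~D'Ariano, and P.~Perinotti. Theoretical framework for quantum networks. \emph{Phys. Rev. A} 80, 022339 (2009).

\bibitem{gw} G.~Gutoski and J.~Watrous. Toward a general theory of quantum games. \emph{Proc. STOC} (2007).

\bibitem{witness} M.~Ara\'ujo, C.~Branciard, F.~Costa, A.~Feix, C.~Giarmatzi, and \v C.~Brukner. Witnessing causal nonseparability. \emph{New J. Phys.} 17, 102001 (2015).

\bibitem{bavaresco} J.~Bavaresco et al. Simulating the quantum switch with quantum circuits is computationally hard. \emph{Nat. Commun.} 16, 10216 (2025).

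\bibitem{cheng} C.~Cheng et al. Simulating the quantum switch and Stinespring dilation with quantum circuits is too inefficient to be possible. arXiv:2611.10615 (2026).

\bibitem{cms} A.~Chattopadhyay, N.~S.~Mande, and S.~Sherif. The log-approximate-rank conjecture is false. \emph{Proc. STOC} (2019).

\bibitem{abt} A.~Anshu, N.~G.~Boddu, and D.~Touchette. Quantum log-approximate-rank conjecture is also false. \emph{Proc. FOCS} (2019).

\bibitem{sdw} M.~Sinha and R.~de Wolf. Exponential separation between quantum communication and logarithm of approximate rank. \emph{Proc. FOCS} (2019).

\bibitem{ab} A.~Ambainis and A.~Belovs. An exponential separation between quantum query complexity and the polynomial degree. \emph{Proc. CCC} (2023).

\bibitem{dilworth} R.~P.~Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. Math.} 51, 161 (1950).

\bibitem{sv} M.~Salzger and V.~Vilasini. Higher-order quantum processes respecting closed labs in a spacetime have quantum controlled causal order. arXiv:2605.08351 (2026).

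\bibitem{shmueli} O.~Shmueli. What can be computed with indefinite causal structure? arXiv:2610.40573 (2026).

\bibitem{jordan} C.~Jordan. Essai sur la g\'eom\'etrie \`a $n$ dimensions. \emph{Bull. Soc. Math. France} 3, 103 (1875).

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:cell}}\label{app:cell}

Fix $t\ne0$ and write $J:=J(t)$. Let $x,y$ run over the basis strings of $X_{\le t}$. For $S\subseteq J$, let $y_S$ be the string that agrees with $y$ at the events $(i,t_i)$, $i\in S$, and is zero elsewhere. Let $y^S$ be the string that is zero at those events and agrees with $y$ elsewhere. For an operator $a$ on $X_{\le t}$, define
\begin{equation}\label{K}
K_S(a):=\sum_{x,y}\bra ya\ket x\ \ket{y_S}\otimes w(x,y^S)\ :\ P\to F\otimes X .
\end{equation}
This describes the following situation. The laboratories apply $a$, but those in $S$ withhold their last output and hand the network $\ket0$ instead.

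\medskip\noindent\emph{Step 1: the corners of the cell.} We have
\begin{equation}\label{corner}
G_{t,S}V_{t-S}=\sum_{x,y}K_S(\ket y\bra x)\otimes\bra yU_{\le t}\ket x .
\end{equation}
Indeed, in $V_{t-S}$ the network receives $0$ at each event $(i,t_i)$ with $i\in S$, and the basis vector $\ket{x_{i,t_i}}$ that it delivers there stays in the register $X_{i,t_i}$. The gate $U_{i,t_i}$ replaces this vector by a sum over $\ket{y_{i,t_i}}$, and multiplies the memory operator on the left by $\bra{y_{i,t_i}}U_{i,t_i}\ket{x_{i,t_i}}$. These factors complete the matrix element of $U_{\le t-S}$ to the matrix element $\bra yU_{\le t}\ket x$.

\medskip\noindent\emph{Step 2: an identity for inner products.} We claim that
\begin{equation}\label{gram}
\sum_{S\subseteq J}(-1)^{|S|}K_S(a')^\dag K_S(a)=0\qquad\text{for all }a,a' .
\end{equation}
The left-hand side is a linear function of $\overline{a'}\otimes a$. By polarization in each factor, the tensors $\overline a\otimes a$ with $a=\bigotimes_{i,s}a_{i,s}$ span the whole space. It therefore suffices to treat $a'=a=\bigotimes_{i,s}a_{i,s}$. After rescaling, we may assume that every $a_{i,s}$ is a contraction.

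We now choose combs to insert in Eq.~\eqref{norm}. At every step $s>t_i$, laboratory $i$ discards its input and emits $\ket0$. At every step $s\le t_i$, it performs the instrument with Kraus operators $a_{i,s}$ (success) and $(I-a_{i,s}^\dag a_{i,s})^{1/2}$ (failure), and records the outcome. For $s<t_i$ it emits the resulting system. At step $t_i$, a laboratory $i\in J$ follows one of two rules:
\begin{enumerate}
\item[0.] Emit the resulting system if all $t_i$ outcomes were successes. Otherwise discard it and emit $\ket0$.
\item[1.] Always discard the resulting system and emit $\ket0$.
\end{enumerate}
These rules define two combs $D_i^0$ and $D_i^1$. Each is a sum over sequences of outcomes, and the sums differ only in the terms $N_i^0$ and $N_i^1$ in which all outcomes are successes. For $i\notin J$, call the comb $D_i$. Then
\begin{equation}\label{diff}
\bigotimes_{i\in J}(D_i^0-D_i^1)\otimes\bigotimes_{i\notin J}D_i
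=\bigotimes_{i\in J}(N_i^0-N_i^1)\otimes\bigotimes_{i\notin J}D_i .
\end{equation}
Link both sides with $C$, trace over $F$, and expand the products. Label each term by the set $S$ of laboratories that follow rule 1.

By Eq.~\eqref{norm}, the left-hand side gives $\sum_{S\subseteq J}(-1)^{|S|}I_P$, which vanishes because $J$ is nonempty. On the right-hand side, the term labelled $S$, linked with $C$, is the Choi operator of the map
\[
\rho\mapsto\Tr_X\big[K_S(a)\,\rho\,K_S(a)^\dag\big].
\]
This follows from Eq.~\eqref{K}, where $X$ holds the discarded systems and is otherwise in the state $\ket0$. The trace over $F$ of this Choi operator is the transpose of $K_S(a)^\dag K_S(a)$. Eq.~\eqref{gram} follows.

\medskip\noindent\emph{Step 3: the unitary.} Define two linear maps on the tensor product of $P$ with the space of operators on $X_{\le t}$:
\[
K_{\rm even}(p\otimes a):=\bigoplus_{|S|\ \mathrm{even}}K_S(a)p,\qquad
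K_{\rm odd}(p\otimes a):=\bigoplus_{|S|\ \mathrm{odd}}K_S(a)p .
\]
Both take values in a direct sum of $2^{|J|-1}$ copies of $F\otimes X$. Eq.~\eqref{gram} says that $K_{\rm even}^\dag K_{\rm even}=K_{\rm odd}^\dag K_{\rm odd}$. Hence there is a unitary $T_t$ with $K_{\rm even}=T_tK_{\rm odd}$, and it depends only on $w$ and $t$. Extending it by the identity on $M$ and using Eq.~\eqref{corner} gives Eq.~\eqref{cell}. \qed

\section{Proofs of Proposition \ref{prop:stable} and Theorem \ref{theo:gap}}\label{app:gap}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Set $n_t:=\|\Psi_t\|^2$, $n_{\max}:=\max_tn_t$, and
\[
\delta_t:=\sum_{S\subseteq J(t)}(-1)^{|S|}n_{t-S}.
\]
For every clock reading $u$ we have
\begin{equation}\label{tele}
n_u=\sum_{t\le u}\delta_t ,
\end{equation}
where $t\le u$ is meant componentwise. Indeed, for $v\le u$, the coefficient of $n_v$ on the right is the sum of $(-1)^{|S|}$ over all $S\subseteq\{i:v_i<u_i\}$. This sum is $1$ if $v=u$ and $0$ otherwise.

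For $t\ne0$, let $\alpha_t$ and $\beta_t$ be the even and odd direct sums in Eq.~\eqref{res}, so that $E_t\Psi=\alpha_t-T_t\beta_t$. The operators $G_{t,S}$ are unitary, so $\delta_t=\|\alpha_t\|^2-\|\beta_t\|^2$. The operator $T_t$ is unitary, so $\big|\|\alpha_t\|-\|\beta_t\|\big|\le\|E_t\Psi\|$. Therefore
\[
|\delta_t|\le\|E_t\Psi\|\big(\|\alpha_t\|+\|\beta_t\|\big)\le\|E_t\Psi\|\Big(2\sum_{S\subseteq J(t)}n_{t-S}\Big)^{1/2}.
\]
The final bound also holds for $t=0$, since $\delta_0=n_0$ and $E_0\Psi=\Psi_0$. Insert it in Eq.~\eqref{tele} and apply the Cauchy--Schwarz inequality. There are $L$ pairs $(t,S)$, so
\[
n_{\max}\le\Big(\sum_t\|E_t\Psi\|^2\Big)^{1/2}\big(2L\,n_{\max}\big)^{1/2}.
\]
This is Eq.~\eqref{stable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:gap}]
History states lie in the kernel of $H$, by Proposition \ref{prop:cell}. Given any $\Psi$, set $\xi:=V_0^\dag\Psi_0$ and $\Psi'_t:=\Psi_t-V_t\xi$. Then $E_0\Psi'=(I-V_0V_0^\dag)\Psi_0$, and $E_t\Psi'=E_t\Psi$ for $t\ne0$. Hence $\sum_t\|E_t\Psi'\|^2=\bra\Psi H\ket\Psi$. There are at most $L$ clock readings, so Proposition \ref{prop:stable} gives
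\[
\|\Psi'\|^2\le2L^2\bra\Psi H\ket\Psi .
\]
If $\Psi$ is orthogonal to all history states, then $\|\Psi\|\le\|\Psi'\|$. This identifies the kernel and proves the bound on the gap.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}\label{app:main}

We use the reductions of Section \ref{sec:reduction}. The system that purifies $C$ is discarded at the end, which cannot increase the error.

\medskip\noindent\emph{Step 1: two subspaces.} Consider the space
\[
\spc W:=(P\otimes M)\ \oplus\ \bigoplus_{(t,S)}\spc K\ \oplus\ (F\otimes M),
\]
where $(t,S)$ runs over all $L$ pairs with $S\subseteq J(t)$. We label the summands by $\mathrm{in}$, $(t,S)$, and $\mathrm{out}$. The space factorizes as $\spc W=\spc W_0\otimes M$, and the simulator holds $\spc W_0$.

Let $\spc A\subseteq\spc W$ be the subspace of the vectors
\begin{equation}\label{A}
v(\xi,\Psi,\eta):=\Big(\frac\xi2,\ \Big(\frac{\Psi_{t-S}}{\sqrt{2L}}\Big)_{(t,S)},\ \frac\eta2\Big),
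\end{equation}
where $\Psi$ is any family of vectors in $\spc K$ with $\Psi_0=V_0\xi$ and $\Psi_{\mathbf r}=\ket0_X\otimes\eta$. Let $\spc B_0\subseteq\spc W$ be the subspace of the vectors $\phi$ whose components satisfy
\begin{equation}\label{B}
\bigoplus_{|S|\ \mathrm{even}}\phi_{t,S}=T_t\bigoplus_{|S|\ \mathrm{odd}}\phi_{t,S}\qquad\text{for all }t\ne0 .
\end{equation}
By Eq.~\eqref{ends} and Proposition \ref{prop:cell}, the projectors $\Pi_{\spc A}$ and $\Pi_{\spc B_0}$ are independent of the gates and act trivially on $M$. The simulator can therefore reflect about both subspaces on its own.

Let $G$ be the unitary that acts as $G_{t,S}$ on the summand $(t,S)$, and as the identity on $\mathrm{in}$ and $\mathrm{out}$. Set $\spc B:=G^\dag\spc B_0$. The summands $\mathrm{in}$ and $\mathrm{out}$ are contained in $\spc B$. Finally, define
\[
h(\xi):=v\big(\xi,(V_t\xi)_t,V\xi\big).
\]
The map $h$ is an isometry, since $\frac14+\frac L{2L}+\frac14=1$. By Proposition \ref{prop:cell}, its range $\spc H$ lies in $\spc A\cap\spc B$.

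\medskip\noindent\emph{Step 2: the angle between the subspaces.} We claim that
\begin{equation}\label{angle}
\dist(v,\spc H)\le\sqrt6\,L\,\dist(v,\spc B)\qquad\text{for all }v\in\spc A .
\end{equation}
Let $v=v(\xi,\Psi,\eta)$. Subtracting $h(\xi)$ changes neither side, so we may assume $\xi=0$, and hence $\Psi_0=0$. For a unitary $T$, the distance from a pair $(\alpha,\beta)$ to the subspace $\{\alpha=T\beta\}$ is $\|\alpha-T\beta\|/\sqrt2$. The conditions \eqref{B} for different $t$ involve different summands. Therefore
\[
\dist(v,\spc B)^2=\dist(Gv,\spc B_0)^2=\frac1{4L}\sum_{t\ne0}\|E_t\Psi\|^2 .
\]
Using $\|\eta\|=\|\Psi_{\mathbf r}\|$, $E_0\Psi=0$, and Proposition \ref{prop:stable}, we get
\[
\|v\|^2\le\frac34\max_u\|\Psi_u\|^2\le\frac{3L}2\sum_{t\ne0}\|E_t\Psi\|^2=6L^2\dist(v,\spc B)^2 .
\]
This proves Eq.~\eqref{angle}. In particular, $\spc A\cap\spc B=\spc H$.

Now consider the unitary
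\[
R:=(2\Pi_{\spc A}-I)\,G^\dag(2\Pi_{\spc B_0}-I)\,G=(2\Pi_{\spc A}-I)(2\Pi_{\spc B}-I).
\]
It fixes $\spc H$ pointwise. By Jordan's lemma \cite{jordan,szegedy}, the orthogonal complement of $\spc A\cap\spc B$ in $\spc A+\spc B$ is an orthogonal sum of lines on which $R=-1$, and of planes that are invariant under both projectors. Each plane meets $\spc A$ and $\spc B$ in two lines at an angle $\theta$, and $R$ has eigenvalues $e^{\pm2i\theta}$ on it. Applying Eq.~\eqref{angle} to a unit vector on the first line gives $\sin\theta\ge1/(\sqrt6L)$. Thus every eigenvalue of $R$ on this complement has the form $e^{2i\theta}$ with
\begin{equation}\label{phase}
|\sin\theta|\ge\frac1{\sqrt6\,L}.
\end{equation}

\medskip\noindent\emph{Step 3: reflecting about the history states.} Let $Y:=2\Pi_{\spc H}-I$. We approximate $Y$ as in Ref.~\cite{mnrs}. Take $\ell$ ancillas of dimension $n:=5L$, each in the uniform superposition of $\ket0,\dots,\ket{n-1}$, and call their joint state $\chi$. Let $\Lambda$ apply $\sum_j\ket j\bra j\otimes R^j$ once for each ancilla, and set
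\[
\widetilde Y:=\Lambda^\dag\,(2\ket\chi\bra\chi-I)\,\Lambda .
\]
For $v\in\spc H$ we have $\widetilde Y(v\otimes\chi)=v\otimes\chi$. For the eigenvalues in Eq.~\eqref{phase},
\[
\Big|\frac1n\sum_{j=0}^{n-1}e^{2ij\theta}\Big|\le\frac1{n|\sin\theta|}\le\frac{\sqrt6}5<\frac12 .
\]
Hence, for $v\in\spc A+\spc B$ orthogonal to $\spc H$,
\[
\big\|(\widetilde Y+I)(v\otimes\chi)\big\|=2\,\Big\|\Big(\frac1n\sum_{j=0}^{n-1}R^j\Big)^{\ell}v\Big\|\le2^{1-\ell}\|v\| .
\]
Combining the two cases,
\begin{equation}\label{approx}
\big\|\widetilde Y(v\otimes\chi)-(Yv)\otimes\chi\big\|\le2^{1-\ell}\|v\|\qquad\text{for all }v\in\spc A+\spc B .
\end{equation}

\medskip\noindent\emph{Step 4: from the input to the output.} Let $Z$ change the sign of the summands $\mathrm{in}$ and $\mathrm{out}$. For a unit vector $\xi\in P\otimes M$, set
\[
v_{\rm in}:=(\xi,0,0),\qquad v_{\rm out}:=(0,0,V\xi).
\]
Since $V$ is an isometry, $h^\dag v_{\rm in}=h^\dag v_{\rm out}=\xi/2$. So both vectors project on $\spc H$ to $h(\xi)/2$, and
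\[
v_{\rm in}\ \xrightarrow{\ Y\ }\ h(\xi)-v_{\rm in}\ \xrightarrow{\ Z\ }\ h(\xi)-v_{\rm out}\ \xrightarrow{\ Y\ }\ v_{\rm out}.
\]
The two vectors to which $Y$ is applied are unit vectors in $\spc B$. Eq.~\eqref{approx} and the triangle inequality give
\begin{equation}\label{final}
\big\|\widetilde YZ\widetilde Y(v_{\rm in}\otimes\chi)-v_{\rm out}\otimes\chi\big\|\le2^{2-\ell}\le\epsilon .
\end{equation}

The simulator places $P$ in the summand $\mathrm{in}$ and applies $\widetilde YZ\widetilde Y$. It then discards the ancillas and maps $\spc W_0$ to $F$ by any channel that acts as the identity on the summand $\mathrm{out}$. By Eq.~\eqref{final}, the real and ideal isometries differ by at most $\epsilon$ in operator norm. The resulting channels therefore differ by at most $2\epsilon$ in diamond norm, which is distance $\epsilon$.

\medskip\noindent\emph{Step 5: implementation by ticks.} The laboratories are needed only for $G$ and $G^\dag$. Assign two clock readings to each label:
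\[
\tau^-(t,S):=t-S,\quad\tau^+(t,S):=t,\quad\tau^\pm(\mathrm{in}):=0,\quad\tau^\pm(\mathrm{out}):=\mathbf r .
\]
The conditions defining $\spc A$ relate only summands with the same $\tau^-$, so $\Pi_{\spc A}$ preserves $\tau^-$. Likewise, $\Pi_{\spc B_0}$ preserves $\tau^+$. The operator $Z$ preserves the label.

Suppose that in every branch the counters of the laboratories show $\tau^-$ of the label. This holds at the start. Controlled on the label $(t,S)$, for each $i\in S$ the simulator sets the $i$-th control qubit to $1$ and swaps $X_{i,t_i}$ into the $i$-th message register. All other control qubits stay at $0$, as do all control qubits for the labels $\mathrm{in}$ and $\mathrm{out}$. The simulator then runs a forward round and undoes these preparations. Each laboratory $i\in S$ has its counter at $t_i-1$, so it applies $U_{i,t_i}$. The round thus implements $G$ and leaves the counters at $\tau^+$.

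The reflection about $\spc B_0$ keeps the counters equal to $\tau^+$. A backward round, with the same preparations, implements $G^\dag$ and returns them to $\tau^-$. All other operations preserve $\tau^-$. A controlled $R$ or $R^\dag$ is obtained by controlling only the two reflections, since otherwise $G$ and $G^\dag$ cancel. So each controlled $R$ or $R^\dag$ takes one forward round followed by one backward round, as Definition \ref{def:access} requires.

It follows that the final state, including the counters, is the state of Step 4 followed by the isometry that writes $\tau^-$ of the label into the counters. This isometry preserves the error in Eq.~\eqref{final}, and it maps $v_{\rm out}$ to $v_{\rm out}\otimes\ket{\mathbf r}$. Discarding the counters therefore leaves the error bound intact.

Finally, each of $\Lambda$ and $\Lambda^\dag$ uses $\ell(n-1)$ controlled applications of $R$ or $R^\dag$, and each occurs twice in $\widetilde YZ\widetilde Y$. The total number of rounds is $8\ell(n-1)<40\,\ell L$. \qed

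\section{Proof of Theorem \ref{theo:poset}}\label{app:poset}

The order $\prec$ contains the order within each laboratory, so every past set has the form $\mathsf P_t:=\{(i,s):s\le t_i\}$ for a clock reading $t$. Call these readings \emph{admissible}. The readings $0$ and $\mathbf r$ are admissible. For admissible $t$, redefine $J(t)$ as the set of laboratories $i$ such that $t_i\ge1$ and $(i,t_i)$ is maximal in $\mathsf P_t$. Then $J(t)$ is nonempty for $t\ne0$, and $t-S$ is admissible for every $S\subseteq J(t)$. The pairs $(t,S)$ are exactly the slices.

We repeat the previous proofs with admissible readings only, and with $L(\prec)$ in place of $L$. Two points need a new argument.

The first is Eq.~\eqref{gram}. Assign each event of $\mathsf P_t$ to one maximal event of $\mathsf P_t$ that follows it or equals it. This divides $\mathsf P_t$ into groups indexed by $i\in J(t)$. Every event of $\mathsf P_t$ performs the instrument of Appendix \ref{app:cell}. A non-maximal event emits the resulting system, and sends its outcome to its assigned maximal event through a side channel. A maximal event follows rule 0 or rule 1, where rule 0 now refers to all the outcomes in its group. Events outside $\mathsf P_t$ discard their inputs and emit $\ket0$.

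The side channels run along $\prec$, so the network is normalized for every choice of rules. For each group, the Choi operators of the two rules differ only in the term in which all outcomes are successes. Eq.~\eqref{diff} therefore holds with groups in place of laboratories, and Eq.~\eqref{gram} follows as before. Steps 1 and 3 of Appendix \ref{app:cell} are unchanged.

The second point is Eq.~\eqref{tele}. Let $v\le u$ be admissible. The pairs $(t,S)$ with $t\le u$ and $t-S=v$ correspond to the sets $\mathsf Z:=\mathsf P_t\setminus\mathsf P_v$. We claim that these are exactly the subsets of the minimal elements of $\mathsf P_u\setminus\mathsf P_v$. If $\mathsf Z$ is such a subset, then $\mathsf P_v\cup\mathsf Z$ is a past set in which every element of $\mathsf Z$ is maximal. Conversely, suppose that an element of $\mathsf P_t\setminus\mathsf P_v$ had a predecessor outside $\mathsf P_v$. That predecessor would lie in $\mathsf P_t\setminus\mathsf P_v$ without being maximal in $\mathsf P_t$, contrary to $S\subseteq J(t)$. This proves the claim. The coefficient of $n_v$ in Eq.~\eqref{tele} is thus $\sum_{\mathsf Z}(-1)^{|\mathsf Z|}$, which is $1$ if $v=u$ and $0$ otherwise.

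Propositions \ref{prop:cell} and \ref{prop:stable} therefore hold for the admissible readings, and Appendix \ref{app:main} applies without further change. \qed

\end{document}
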